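\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathbb F}
\newcommand{\1}{\mathbf 1}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Mx}{M_{\max}}
\newcommand{\Uc}{U_{\mathrm{cov}}}
\newcommand{\Ub}{U_{\mathrm{3blk}}}
\newcommand{\tK}{\widetilde K}
\numberwithin{table}{section}

\begin{document}

\title{Cover Bounds for Locally Recoverable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an upper bound on the size of $q$-ary codes of length $n$ and
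distance $d$ with all-symbol $(r,\delta)$-locality.  The codes may be
nonlinear and their recovery views may overlap.  The bound comes from
ordering a cover of the coordinates by views and packing spheres in the
parts that do not overlap.  For fixed $q,r,\delta$ it is computable in
polynomial time.  When $d$ is also fixed and $n\to\infty$, the three-block
linear programming bound of Kang and Xiong exceeds it by a factor
$\Omega(n^{\lfloor(d-1)/(2\delta)\rfloor})$, which is unbounded whenever
$d>2\delta$.  For $(q,r,\delta)=(2,7,3)$ the factor is exponential.  The new
bound has the correct order of magnitude whenever $d\le3\delta$.  If a linear
$[r+\delta-1,r,\delta]$ MDS code exists, as it does for $\delta=2$, the bound
is tight up to a factor $1+o(1)$ for $2\delta<d\le3\delta$, with no
restriction on the sequence of lengths.  If $q\ge r+\delta-1$, it is exact
for $d\le2\delta$ and $n\ge6(r+\delta-1)^3$.  We also determine the maximum
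code size in all eight cases left open in the table of Kang and Xiong.
\end{abstract}

\begin{IEEEkeywords}
Locally recoverable codes, nonlinear codes, sphere packing, linear
programming bounds, perfect codes.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

In a locally recoverable code (LRC), every symbol lies in a short view
within which erasures can be repaired.  The notion comes from distributed
storage \cite{gopalan,prakash}.  A basic problem is to determine the largest
size $\Mx=\Mx(q,n,d,r,\delta)$ of a $q$-ary code of length $n$ and distance
at least $d$ whose views have distance at least $\delta$ and length at most
\[
 R=r+\delta-1.
\]

Kang and Xiong \cite{kx} proved that $\Mx\le\Ub$, where $\Ub$ is the optimum
of their three-block linear program (LP).  This LP refines those of
Delsarte \cite{delsarte}, Gruica--Jany--Ravagnani \cite{gjr}, and
Li--Wei--Xiong \cite{lwx}.  With it they determined $\Mx$ for seven of
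fifteen tabulated parameter sets.  A version for codes with availability
appears in \cite{kxhl}.

The three-block LP examines one view at a time.  We work instead with a
family of views $W_1,\ldots,W_m$ covering $[n]=\{1,\ldots,n\}$, and with the
partition
\[
 [n]=B_1\mathbin{\dot\cup}\cdots\mathbin{\dot\cup}B_m,
 \qquad B_j=W_j\setminus(W_1\cup\cdots\cup W_{j-1}).
\]
For a suitable order, many blocks $B_j$ meet no other member of the family.
After shortening, each of these either costs a constant factor in the code
size or carries a local code of the best possible rate.  We pack spheres in
the product of the blocks of the second kind.

We obtain five results.  In asymptotic statements, $q,d,r,\delta$ are fixed
and $n\to\infty$.

\begin{enumerate}[label=(\roman*)]
\item A \emph{cover bound} $\Mx\le\Uc$ holds for all parameters
(Theorem~\ref{thm:validity}).  It satisfies
\[
 \Ub/\Uc=\Omega\bigl(n^{\lfloor(d-1)/(2\delta)\rfloor}\bigr),
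\]
and the ratio is exponential for $(q,r,\delta)=(2,7,3)$
(Corollary~\ref{cor:separation}).

\item The bound is exact for $d=\delta$ and is within a constant factor of
$\Mx$ for $d\le3\delta$.  It is also exact when $d\le2\delta$, $q\ge R$, and
$n\ge6R^3$ (Theorems~\ref{thm:order} and~\ref{thm:two-delta}).

\item If a linear $[R,r,\delta]$ MDS code exists and $2\delta<d\le3\delta$,
then $\Mx\sim\Uc$, with an explicit formula (Theorem~\ref{thm:sharp}).  For
example, for every prime power $q$ and every $r$,
\[
 \Mx(q,n,d,r,2)\sim\frac{2\,q^{\lfloor rn/(r+1)\rfloor}}{(q-1)\,rn}
 \qquad(d=5,6).
\]
For $d=2\delta+1$ we determine when perfect LRCs exist at infinitely many
lengths (Theorem~\ref{thm:perfect}).

\item Under the same MDS hypothesis, and for every fixed $d$, disjoint views
are optimal at all but $O(\log N)$ of the lengths $R,2R,\ldots,NR$
(Theorem~\ref{thm:disjoint}).

\item We find $\Mx$ in the eight open rows of \cite[Table~V.1]{kx}, and the
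maximum linear dimension in the three rows where it was open
(Theorem~\ref{thm:table} and Corollary~\ref{cor:linear}).
\end{enumerate}

The comparison in (i) concerns long codes.  We do not claim that
$\Uc\le\Ub$ for every parameter set, and for short codes one should take
the smaller of the two.

Shortening along views is the method of Cadambe and Mazumdar \cite{cm} and
of Agarwal et al.\ \cite{abhmt}; the latter also give an LP for disjoint
views.  The closest earlier work is that of Wang, Zhang, and Lin \cite{wzl}.
For binary linear codes with $\delta=2$, they take an irredundant cover,
shorten on its overlaps, and pack spheres in what remains.  We follow that
plan, but must handle local codes that are nonlinear and vary with the
symbols fixed in shortening.  Roth \cite{roth} develops the asymptotic form
of \cite{wzl} for linear recovery functions, and related reductions bound
the length of Singleton-optimal linear LRCs \cite{gxy,cmst}.  Optimal linear
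LRCs of unbounded length are known for several distances $d\le2\delta$
\cite{fangfu}, and perfect LRCs are known for special parameters
\cite{gc,ffcx,jinfu}.  Our constructions for $d>2\delta$ adapt Wilson's
cyclotomic method for difference families \cite{wilson} and the method by
which Kabatiansky and Panchenko \cite{kp} showed that the Hamming bound for
one error is asymptotically tight.

Section~\ref{sec:preliminaries} introduces the local data.
Section~\ref{sec:cover} proves the bound, which is stated in full in
Definition~\ref{def:cover}.  Section~\ref{sec:comparison} evaluates it for
long codes and compares it with the LP bounds.  Section~\ref{sec:results}
contains the constructions and the exact values.

\section{Locality and extremal local codes}
\label{sec:preliminaries}

Throughout, $q$ is a prime power, $r\ge1$, and $n\ge d\ge\delta\ge2$.  We
write $\C|_E$ for the projection of a code onto a coordinate set $E$, and
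$x_+=\max\{x,0\}$.  A set of words is \emph{$j$-separated} if any two
distinct words in it are at Hamming distance at least $j$.  The largest
size of a $j$-separated subset of $\F_q^s$ is $A_q(s,j)$.

\begin{definition}[all-symbol locality]
A nonempty code $\C\subseteq\F_q^n$ has all-symbol $(r,\delta)$-locality if
each $i\in[n]$ lies in a set $T_i$, its \emph{view}, such that $|T_i|\le R$
and $\C|_{T_i}$ is $\delta$-separated.
\end{definition}

This property passes to subcodes, to direct products, and to shortened
codes.  In \cite{kx} each $\C|_{T_i}$ must also have at least two words.
The next lemma shows that the two conventions give the same $\Mx$.

\begin{lemma}[padding]
\label{lem:padding}
Let $\C$ be a $d$-separated code with $(r,\delta)$-locality, of length at
most $n$ and size $M\ge2$.  Then there is such a code of length $n$ and size
$M$ with no constant coordinate.  It is linear if $\C$ is.
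\end{lemma}

\begin{proof}
Delete the constant coordinates from the code and from its views.  Then
append copies of a remaining coordinate $i$.  A copy $i'$ receives the view
$(T_i\setminus\{i\})\cup\{i'\}$.
\end{proof}

Put
\[
 a(s)=A_q(s,\delta)\quad(1\le s\le R),
 \qquad
 \mu=\max_{1\le s\le R}a(s)^{1/s}.
\]
Then $q^{1/\delta}\le\mu<q$.  An \emph{extremal code} is a $\delta$-separated
code of length $s\in[R]$ and size $\mu^s$.  Let $\eta\in(0,1)$ be the largest
ratio $N/\mu^s$ over integers $s\in[R]$ and $1\le N\le a(s)$ with
$N\ne\mu^s$, and put $\theta=\eta^{1/R}$.

By a \emph{composition} we mean a sequence $b_1,\ldots,b_m\in[R]$ with sum
$n$.  Let $P(n)$ be the maximum of $\prod_ja(b_j)$ over all compositions.
Using as many extremal codes of one length as possible gives the first
inequality in
\begin{equation}
 \mu^{n-R}\le P(n)\le\mu^n.
\label{eq:P}
\end{equation}

\begin{definition}[rigid and regular parameters]
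The triple $(q,r,\delta)$ is \emph{rigid} if every extremal code has length
$R$.  It is \emph{regular} if, in addition, there is a linear extremal code
$L$, and every extremal code containing $0$ has the weight distribution of
$L$.
\end{definition}

\begin{lemma}[MDS and Hamming local codes]
\label{lem:regular}
The triple $(q,r,\delta)$ is regular in the following cases.
\begin{enumerate}[label=(\alph*)]
\item A linear $[R,r,\delta]$ code exists over $\F_q$, for instance if
$\delta=2$, $r=1$, or $q\ge R-1$.  Here $L$ has $(q-1)\binom R\delta$ words
of weight $\delta$, and $P(n)=q^{\kappa(n)}$, where
\[
 \kappa(\ell R+s)=\ell r+(s-\delta+1)_+\qquad(0\le s<R).
\]
\item $\delta=3$ and $R$ is the length of a $q$-ary Hamming code.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Shortening and the Singleton bound give $a(s)=q^{(s-\delta+1)_+}$, so
$a(s)^{1/s}$ is largest only at $s=R$.  The function $(s-\delta+1)_+$ is
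convex on $[0,R]$, so $P(n)$ is attained with at most one part smaller than
$R$.  An extremal code projects bijectively onto any $r$ coordinates.  If it
contains $0$, exactly $q^{(r-j)_+}$ of its words therefore vanish on any $j$
given coordinates.  Inclusion--exclusion determines the weight
distribution, and $j=r-1$ gives the number of words of weight $\delta$.

(b) The Hamming bound gives $a(s)^{1/s}\le q(1+s(q-1))^{-1/s}$, with equality
at $s=R$, and the right side increases strictly with $s$.  Thus the extremal
codes are the perfect single-error-correcting codes of length $R$.  If such
a code contains $0$, counting the vectors of each weight in its unit balls
determines its weight distribution recursively.
\end{proof}

Set
\[
 e=\Bigl\lfloor\frac{d-1}2\Bigr\rfloor,
 \qquad
 \tau=\Bigl\lfloor\frac e\delta\Bigr\rfloor
     =\Bigl\lfloor\frac{d-1}{2\delta}\Bigr\rfloor.
\]
Let $\rho_k$ be the largest density of a $d$-separated subset of a product
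$L_1\times\cdots\times L_k$ of extremal codes, with $\rho_0=1$.  Fixing the
most frequent value in one factor shows that $\rho_{k+1}\le\rho_k$.  In the
regular case, let $V_k$ be the number of words of weight at most $e$ in
$L^k$.

\begin{lemma}[packing in products]
\label{lem:packing}
For all parameters, $\rho_k\le\mu^{R\tau}\big/\binom{k+\tau}{\tau}$.  In the
regular case, $\rho_k\le1/V_k$.
\end{lemma}

\begin{proof}
Translates of extremal codes are extremal.  In the regular case every ball
of radius $e$ in $L_1\times\cdots\times L_k$ therefore has $V_k$ words, which
proves the second assertion.

The first is trivial for $\tau=0$, so let $\tau\ge1$.  An extremal code of
length $s$ has two words at distance exactly $\delta$, since otherwise
puncturing would give $a(s-1)\ge\mu^s$.  Partition each $L_j$ into one such
pair and singletons.  This partitions the product into binary cubes, in
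which distances are $\delta$ times the cube distances.  Since
$2\tau\delta<d$, cube balls of radius $\tau$ around the words of a
$d$-separated set are disjoint.  In dimension $I$ such a ball has
\[
 \sum_{i\le\tau}\binom Ii
 \ge2^{-\tau}\sum_{i\le\tau}\binom Ii\binom\tau i
 =2^{-\tau}\binom{I+\tau}\tau
\]
elements.  The dimension $I$ of the cube containing a uniformly random word
is a sum of $k$ independent indicators, each of mean at least
$\varepsilon=2/\mu^R\le1$.  By the beta integral,
\[
 \mathbb E\binom{I+\tau}\tau^{-1}
 =\tau\int_0^1u^{\tau-1}\,\mathbb E(1-u)^I\,du
 \le\tau\int_0^{1/\varepsilon}u^{\tau-1}(1-\varepsilon u)^k\,du
 =\varepsilon^{-\tau}\binom{k+\tau}\tau^{-1}.
\]
The density is at most $2^\tau$ times this expectation.
\end{proof}

\section{Ordered covers and the cover bound}
\label{sec:cover}

Let $\C\subseteq\F_q^n$ be $d$-separated with $(r,\delta)$-locality.  Choose
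an inclusion-minimal family of views $W_1,\ldots,W_m$ covering $[n]$.  For
each order of this family, define the blocks $B_j$ as in the introduction
and put $b_j=|B_j|$.  A coordinate is \emph{private} if it lies in only one
$W_j$, and a block is private if all its coordinates are.  By minimality
every $W_j$ has a private coordinate, so $b_1,\ldots,b_m$ is a composition.

\begin{lemma}[choice of order]
\label{lem:order}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item In every order, at most $mR-n$ blocks are not private.
\item In some order, at least $m/R$ blocks are private.
\item In some order, $b_m\ge2n/m-R$.
\end{enumerate}
\end{lemma}

\begin{proof}
As in \cite[Lemma~4]{wzl}, at most $\sum_j|W_j|-n\le mR-n$ coordinates are
not private.  This proves (a).  It also shows that some view has at least
$(2n-mR)/m$ private coordinates, and placing that view last proves (c).

For (b), assign to each view $W$ of the family at most $R-1$ other members
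that cover the nonprivate coordinates of $W$.  In a uniformly random order,
$W$ follows all of them with probability at least $1/R$, and its block is
then private.  So the expected number of private blocks is at least $m/R$.
\end{proof}

\begin{proposition}[reduction to disjoint blocks]
\label{prop:reduction}
Fix an order, and let $J\subseteq[m]$ index its private blocks.  Then
\begin{equation}
 |\C|\le A_q(b_m,d)\prod_{j<m}a(b_j).
\label{eq:last}
\end{equation}
Moreover, there are integers $1\le N_j\le a(b_j)$ such that
\begin{equation}
 |\C|\le\rho_k\prod_{j=1}^mN_j,
 \qquad
 k=|\{j\in J:N_j=\mu^{b_j}\}|.
\label{eq:reduction}
\end{equation}
\end{proposition}

\begin{proof}
Once the symbols on $W_j\setminus B_j$ are fixed, the possible restrictions
of codewords to $B_j$ form a $\delta$-separated set, of size at most
$a(b_j)$.  The set $W_j\setminus B_j$ lies in the earlier blocks.  Once all
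blocks but the last are fixed, the restrictions to $B_m$ are $d$-separated.
Counting block by block gives \eqref{eq:last}.

No coordinate of $W_j\setminus B_j$ is private, so this set lies in the
earlier \emph{nonprivate} blocks.  Let $X$ be the union of all nonprivate
blocks, and put $N_j=a(b_j)$ for $j\notin J$.  The same count, restricted to
these blocks, shows that $\C|_X$ has at most $\prod_{j\notin J}N_j$ words.
Hence a largest fibre $\C'$ of the projection onto $X$ satisfies
\[
 |\C|\le|\C'|\prod_{j\notin J}N_j.
\]
For $j\in J$ we have $W_j\setminus B_j\subseteq X$, so $L_j=\C'|_{B_j}$ is
$\delta$-separated.  Put $N_j=|L_j|$.  After deleting $X$, the code $\C'$ is
a $d$-separated subset of $\prod_{j\in J}L_j$.  In each factor that is not
extremal, fix in turn the most frequent value and delete the factor.  This
does not decrease the density, and it leaves a $d$-separated subset of a
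product of $k$ extremal codes.  Thus $|\C'|\le\rho_k\prod_{j\in J}N_j$.
\end{proof}

\subsection{Complete formulation of the bound}

Put $\bar\rho_0=1$ and, for $k\ge1$,
\[
 \bar\rho_k=\min\left\{\rho_1,\
 \mu^{R\tau}\binom{k+\tau}\tau^{-1},\ \frac1{V_k}\right\},
\]
where the last entry is included only in the regular case.  This sequence
is nonincreasing, and $\rho_k\le\bar\rho_k$ by Lemma~\ref{lem:packing}.

\begin{definition}[cover bound]
\label{def:cover}
Let $U_1$ be the maximum of $A_q(b_m,d)\prod_{j<m}a(b_j)$ over all
compositions with $b_m\ge2n/m-R$.

A \emph{profile} consists of a composition $b_1,\ldots,b_m$, integers
$1\le N_j\le a(b_j)$, and a set $J\subseteq[m]$ with
\[
 |J|\ge\max\{m/R,\ m-(mR-n)\}.
\]
Let $U_2$ be the maximum of $\bar\rho_k\prod_jN_j$ over all profiles, with
$k$ as in \eqref{eq:reduction}.  The \emph{cover bound} is
\[
 \Uc(q,n,d,r,\delta)=\min\{U_1,U_2\}.
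\]
\end{definition}

\begin{theorem}[validity of the cover bound]
\label{thm:validity}
For all parameters, $\Mx\le\Uc$.  The codes may be nonlinear, and their
views may overlap and have different lengths.
\end{theorem}

\begin{proof}
Apply \eqref{eq:last} to the order in Lemma~\ref{lem:order}(c) to get
$|\C|\le U_1$.  Apply \eqref{eq:reduction} to the order in
Lemma~\ref{lem:order}(b).  By part (a) of that lemma the resulting data form
a profile, so $|\C|\le U_2$.
\end{proof}

The constants in Definition~\ref{def:cover} involve only codes of length at
most $R$ and do not depend on $n$.  Given these constants, one can build
profiles a block at a time, keeping the largest product for each value of
$(\sum_jb_j,m,|J|,k)$, and treat $U_1$ in the same way.  For fixed
$q,r,\delta$ this evaluates $\Uc$ in $O(n^4)$ arithmetic operations.

\section{Long codes and comparison with the LP bounds}
\label{sec:comparison}

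\begin{proposition}[closed forms]
\label{prop:closed}
For every integer $g_0\ge0$,
\begin{equation}
 \Uc\le P(n)\max\{\bar\rho_{k_0},\ \mu^R\eta^{g_0}\},
\label{eq:closed}
\end{equation}
where $k_0=(\lceil n/R^2\rceil-g_0)_+$.  In the rigid case one may instead
take $k_0=(\lceil n/R\rceil-g_0R)_+$, and for $n=\ell R$ one also has
\begin{equation}
 \Mx\le\mu^n\max_{0\le k\le\ell}\theta^{\ell-k}\rho_k,
 \qquad
 \Uc\le\mu^n\max_{0\le k\le\ell}\theta^{\ell-k}\bar\rho_k.
\label{eq:rigid}
\end{equation}
\end{proposition}

\begin{proof}
In a given profile, let $g$ be the number of $j\in[m]$ with
$N_j\ne\mu^{b_j}$.  By \eqref{eq:P},
\[
 \prod_jN_j\le\min\{P(n),\eta^g\mu^n\}\le P(n)\min\{1,\mu^R\eta^g\}.
\]
Since $m\ge n/R$, we have $k\ge|J|-g\ge n/R^2-g$.  In the rigid case at most
$g$ parts are smaller than $R$.  Hence $mR-n\le g(R-1)$ and
\[
 k\ge m-g(R-1)-g\ge n/R-gR.
\]
Separating the cases $g\le g_0$ and $g>g_0$ gives \eqref{eq:closed}.  If
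the triple is rigid and $n=\ell R$, then $k\le\ell$ and
$\eta^g=\theta^{gR}\le\theta^{\ell-k}$.  This gives \eqref{eq:rigid}, the
first inequality by way of \eqref{eq:reduction}.
\end{proof}

Taking $g_0$ to be a large multiple of $\log n$ in \eqref{eq:closed} yields,
for all fixed $q,d,r,\delta$,
\begin{equation}
 \Uc=O(\mu^nn^{-\tau}).
\label{eq:order}
\end{equation}
By contrast, a shortening bound of the form $\min_j\mu^{jR}A_q(n-jR,d)$, such
as that of \cite{cm} for $\delta=2$, is $\Omega(\mu^n)$.  This follows from
the Gilbert--Varshamov bound and $\mu<q$.

\subsection{Removing the disjointness assumption}

\begin{theorem}[Hamming bound for overlapping views]
\label{thm:hamming}
For each regular triple $(q,r,\delta)$ there is $c_0>0$ such that
\[
 \Mx\le\Uc\le|L|^\ell/V_\ell
 \qquad\text{whenever } n=\ell R \text{ and } d\le c_0n.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:rigid}, it suffices to show that $V_k\ge\theta^{\ell-k}V_\ell$
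for $0\le k\le\ell$.  This is clear if $\tau=0$.  Otherwise note that
$\tau/\ell\le c_0R$, and choose $c_0$ so small that
\[
 1-2\tau/\ell\ge\theta,
 \qquad
 (3|L|\ell/\tau)^{\tau/\ell}\le\theta^{-1/2}.
\]
A word counted by $V_j$ has at most $\tau$ nonzero blocks, so symmetry gives
$V_{j-1}\ge(1-\tau/j)V_j$.  This settles $k\ge\ell/2$.  For $k<\ell/2$, use
$V_k\ge1$ and $V_\ell\le\binom\ell\tau|L|^\tau\le\theta^{-\ell/2}$.
\end{proof}

\begin{theorem}[disjoint views at almost all multiples of $R$]
\label{thm:disjoint}
Fix a rigid triple $(q,r,\delta)$ and any $d$.  For all but $O(\log N)$
integers $\ell\in[N]$, the size $\Mx(q,\ell R,d,r,\delta)$ is attained by a
code with $\ell$ disjoint views of length $R$.
\end{theorem}

\begin{proof}
Put $\Phi(\ell)=\ell-\log_\theta\rho_\ell$, and call $\ell$ good if
$\Phi(\ell)\ge\Phi(k)$ for all $k<\ell$.  This says that
$\theta^{\ell-k}\rho_k\le\rho_\ell$ for all $k<\ell$.  For good $\ell$,
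\eqref{eq:rigid} gives $\Mx\le\mu^{\ell R}\rho_\ell$, and a subset of a
product of $\ell$ extremal codes attains this size.

We have $\Phi(0)=0$, and $\Phi(\ell)\le\Phi(\ell-1)+1$ because $\rho_\ell$ is
nonincreasing.  The running maximum of $\Phi$ therefore grows only at good
indices, and by at most one at each.  So at least $\Phi(N)$ indices in $[N]$
are good, and at most $\log_\theta\rho_N$ are not.  Choosing words greedily
gives $\rho_N\ge(qRN)^{-(d-1)}$, whence $\log_\theta\rho_N=O(\log N)$.
\end{proof}

At these lengths every bound for arbitrary codes with disjoint views, such
as the LP of \cite{abhmt}, holds for all LRCs.  For example, the extremal
codes for $(q,r,\delta)=(2,2,2)$ consist of four words at mutual distance
two.  Hence, for each fixed $j$, we have $\Mx(2,3\ell,2j,2,2)=A_4(\ell,j)$
for all but $O(\log N)$ values $\ell\le N$.

\subsection{A lower bound for the three-block LP}

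We show that the three-block LP misses the whole factor $n^{-\tau}$ in
\eqref{eq:order}.  Fix a nontrivial additive character $\chi$ of $\F_q$, and
write $\hat\psi(\alpha)=\sum_z\psi(z)\chi(\alpha\cdot z)$.  For
$z\in\F_q^N$ of weight $c$, let $\tK_c(w;N)$ be the mean of
$\chi(\alpha\cdot z)$ over all $\alpha$ of weight $w$.  In terms of
Krawtchouk polynomials it equals $K_w(c;N,q)/K_w(0;N,q)$.  We have
$\tK_0=1$, $|\tK_c|\le1$, and the usual recurrence
\begin{equation}
 (q-1)N\,\tK_1\tK_c
 =(q-1)(N-c)\tK_{c+1}+(q-2)c\,\tK_c+c\,\tK_{c-1}.
\label{eq:recurrence}
\end{equation}

The LP of \cite[Definition~III.4]{kx} has nonnegative variables $A_j$ and
$Y_{t,a,c,b}$, where $0\le j\le n$, $\delta\le t\le\min\{n,R\}$, $0\le a<t$,
$0\le c\le n-t$, and $b\in\{0,1\}$.  It maximizes $\sum_jA_j$ subject to
\begin{gather}
 A_0=1,\qquad A_j=0\quad(0<j<d),\qquad
 Y_{t,a,c,b}=0\quad(0<a+b<\delta),
\label{eq:lp-zero}\\
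 \sum_{t}\sum_{a+c=j}Y_{t,a,c,0}=\frac{n-j}nA_j,
 \qquad
 \sum_{t}\sum_{a+c+1=j}Y_{t,a,c,1}=\frac jnA_j,
\label{eq:lp-center}\\
 q^{\delta-1}\sum_{a,c,b}Y_{t,a,c,b}\le q^t\sum_cY_{t,0,c,0},
\label{eq:lp-collision}\\
 F_{t,\mathbf w}:=\sum_{a,c,b}Y_{t,a,c,b}\,
 \tK_a(w_1;t-1)\tK_c(w_2;n-t)\tK_b(w_3;1)\ge0,
\label{eq:lp-fourier}
\end{gather}
for all $j$, $t$, and weight triples $\mathbf w=(w_1,w_2,w_3)$.  We have
rescaled each Fourier inequality by a positive constant.

Let $U_{\mathrm{Del}}(q,t,\delta)$ be Delsarte's LP bound for length $t$ and
distance $\delta$, and put
\[
 \lambda=\max_{\delta\le t\le R}U_{\mathrm{Del}}(q,t,\delta)^{1/t}\ge\mu.
\]

\begin{theorem}[limit of the three-block LP]
\label{thm:barrier}
For all fixed $q,d,r,\delta$, we have $\Ub=\Omega(\lambda^n)$.
\end{theorem}

\begin{proof}
We start from a product solution of distance $\delta$, remove its layers of
weight less than $d$, and restore positivity by doubling one layer of even
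weight.

Let $t$ attain the maximum defining $\lambda$.  Spread an optimal Delsarte
solution uniformly over the Hamming spheres of $\F_q^t$.  This gives a
function $\phi_0\ge0$ of total mass $\lambda^t>1$, with $\phi_0(0)=1$ and
$\hat\phi_0\ge0$.  Let $\delta'\ge\delta$ be the least nonzero weight in its
support.  Put $m=\lfloor n/t\rfloor$ and $N=n-t$.  Let $\phi$ be the image of
$\phi_0^{\otimes m}$ under the linear injection $\F_q^{mt}\to\F_q^n$ that
appends copies of the first coordinate.  Then $\phi\ge0$, $\hat\phi\ge0$,
$\phi(0)=1$, and $\phi$ has mass $\lambda^{mt}$.

For $i\le mt$, let $T_i$ be the block of length $t$ containing $i$.  For
$i>mt$, let $T_i$ be the first block with its first coordinate replaced by
$i$.  A word in the support of $\phi$ has weight zero or at least $\delta$ on
each $T_i$.

For a function $\psi$ on $\F_q^n$, let $A_j[\psi]$ be its sum over the words
of weight $j$.  Let $Y_{t,a,c,b}[\psi]$ be the average over $i\in[n]$ of its
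sum over the words with weights $a,c,b$ on $T_i\setminus\{i\}$,
$[n]\setminus T_i$, $\{i\}$.  Set the variables for all other view lengths
to zero.  Counting zero and nonzero coordinates shows that
\eqref{eq:lp-center} holds for every $\psi$.  Each $F_{t,\mathbf w}[\psi]$ is
an average of values of $\hat\psi$.  Therefore $F_{t,\mathbf w}[\phi]\ge0$
and $F_{t,\mathbf w}[\1_{\{0\}}]=1$.

Fix a multiple $D\ge d$ of $2\delta'$, and put
\[
 \xi=\phi\cdot\bigl(\1_{\{\wt=D\}}-\1_{\{\wt<d\}}\bigr).
\]
We claim that there is a constant $C>0$ such that, for all large $n$ and
all $\mathbf w$,
\begin{equation}
 F_{t,\mathbf w}[\xi]\ge-C.
\label{eq:claim}
\end{equation}
Each $T_i$ meets only one of the $m$ blocks.  A word in the support of
$\phi$ with weight $c$ outside $T_i$ is nonzero on at most $c/\delta'$ other
blocks.  Hence
\begin{equation}
 Y_{t,a,c,b}[\phi]=O(N^{c/\delta'})\quad(c\le D),
 \qquad
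 Y_{t,0,D,0}[\phi]=\Omega(N^{D/\delta'}).
\label{eq:layers}
\end{equation}
For the second estimate, place words of weight $\delta'$ on any $D/\delta'$
blocks other than the first block and the block meeting $T_i$.

Put $Z_c=N^{c/\delta'}\tK_c(w_2;N)$ and $y=Z_1$.  Then \eqref{eq:recurrence}
becomes
\[
 \Bigl(1-\frac cN\Bigr)Z_{c+1}
 =\Bigl(y-\frac{(q-2)c}{q-1}N^{1/\delta'-1}\Bigr)Z_c
  -\frac c{q-1}N^{2/\delta'-1}Z_{c-1}.
\]
Since $\delta'\ge2$, induction shows that for $c\le D$ the quantity $Z_c$ is
a polynomial in $y$ of degree $c$, with bounded coefficients and leading
coefficient at least one.  Only terms with $c\le D$ occur in
$F_{t,\mathbf w}[\xi]$, and the only term with $c=D$ is
$Y_{t,0,D,0}[\phi]N^{-D/\delta'}Z_D$.  By \eqref{eq:layers},
$F_{t,\mathbf w}[\xi]$ is thus a polynomial in the real number $y$ of even
degree $D$.  Its coefficients are bounded, and its leading coefficient is
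bounded below by a positive constant, uniformly in $n$, $w_1$, and $w_3$.
This proves \eqref{eq:claim}.

Now take $\psi=\1_{\{0\}}+(\phi+\xi)/C$.  It is nonnegative, equals one at
the origin, and vanishes at weights $1,\ldots,d-1$ and outside the support of
$\phi$.  So \eqref{eq:lp-zero} holds, and \eqref{eq:claim} gives
\eqref{eq:lp-fourier}.

To check \eqref{eq:lp-collision}, define $\gamma$ on
$\F_q^{t-1}\times\F_q$ by spreading $\sum_cY_{t,a,c,b}[\psi]$ uniformly over
the vectors with weights $(a,b)$.  The values of $\hat\gamma$ are the
nonnegative numbers $F_{t,(w_1,0,w_3)}[\psi]$, and $\gamma$ vanishes at
weights $1,\ldots,\delta-1$.  Summing $\hat\gamma$ over the vectors that
vanish on $\delta-1$ fixed coordinates gives
$\hat\gamma(0)\le q^{t-\delta+1}\gamma(0)$, which is
\eqref{eq:lp-collision}.

The point is therefore feasible.  Its objective value is the mass of $\psi$,
which is at least $(\lambda^{mt}-O(n^d))/C$.
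\end{proof}

\begin{corollary}[separation]
\label{cor:separation}
For all fixed $q,d,r,\delta$,
\[
 \Ub/\Uc=\Omega\bigl((\lambda/\mu)^n\,n^{\tau}\bigr).
\]
The ratio tends to infinity whenever $d>2\delta$.  For
$(q,r,\delta)=(2,7,3)$ it is $\Omega((16/15)^{n/9})$ for every fixed $d$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:barrier} with \eqref{eq:order}.  For the last
assertion, the known values \cite{bbmos,best}
\begin{equation}
 \bigl(A_2(s,3)\bigr)_{s=1}^9=(1,1,2,2,4,8,16,20,40)
\label{eq:values}
\end{equation}
give $\mu^9=40$, while $U_{\mathrm{Del}}(2,9,3)=128/3$
\cite[Table~V.1]{kx}.
\end{proof}

The same separation holds for the outside-distance LP of \cite{kx} and the
convex-hull LP of \cite{lwx}, because their optima are at least $\Ub$
\cite[Proposition~IV.5]{kx}.

\section{Exact and asymptotically exact code sizes}
\label{sec:results}

\begin{theorem}[order of magnitude]
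\label{thm:order}
If $d=\delta$, then $\Mx=\Uc=P(n)$ for every $n$.  For fixed $q,r,\delta$ and
$d\le3\delta$, both $\Mx$ and $\Uc$ are $\Theta(\mu^n)$ if $d\le2\delta$, and
$\Theta(\mu^n/n)$ otherwise.
\end{theorem}

\begin{proof}
We always have $\Uc\le P(n)$, and for $d=\delta$ a product of optimal local
codes attains $P(n)$.

For $d\le3\delta$ we have $\tau\in\{0,1\}$ and $d\le(\tau+2)\delta$.  The
upper bound is \eqref{eq:order}.  For the lower bound, take an extremal code
$E$ of length $s$, put $m=\lfloor n/s\rfloor$, and identify $E$ with a subset
of a fixed prime field $\F_p$.  There is a linear code in $\F_p^m$ with
distance at least $\tau+2$ and $O(m^\tau)$ cosets, namely a parity-check
code or a shortened Hamming code.  Some coset contains
$\Omega(|E|^m/m^\tau)$ words of $E^m$, and these are $d$-separated over
$\F_q$.  Lemma~\ref{lem:padding} extends the length to $n$.
\end{proof}

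\subsection{Distance at most $2\delta$}

\begin{theorem}[exact sizes for $d\le2\delta$]
\label{thm:two-delta}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $q\ge R$, $d\le2\delta$, and $n\ge6R^3$, then
$\Mx=\Uc=q^{\kappa(n)-\min\{d-\delta,\,r\}}$.
\item If $q=\delta=2$, $d\in\{3,4\}$, and $n$ is sufficiently large in terms
of $r$, then $\Mx=\Uc=2^{\kappa(n)-r}A_2(r+1,4)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a standard sum construction.  Write $n=\ell R+s$ with $0\le s<R$.
Let $L$ be a linear $[R,r,\delta]$ code, let $L'$ be its subcode supported on
the first $s$ coordinates, and let $\mathcal D\subseteq L$ be $d$-separated.
Consider
\begin{equation}
 \{(x_0,\ldots,x_\ell)\in L'\times L^\ell:x_0+\cdots+x_\ell\in\mathcal D\},
\label{eq:sum-code}
\end{equation}
with the last $R-s$ coordinates of $x_0$ deleted.  It has length $n$ and
$q^{\kappa(n)-r}|\mathcal D|$ words.  Two words that differ in only one block
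differ there by a nonzero difference of words of $\mathcal D$.  Other pairs
of distinct words are at distance at least $2\delta$.  So the code is
$d$-separated.  In (a), take nested Reed--Solomon codes with
$|\mathcal D|=q^{(R-d+1)_+}$.  In (b), take an optimal code of distance four,
which may be chosen with even weights by resetting its last coordinate to a
parity bit.  This gives both lower bounds.

For the upper bound in (a), consider a term of $U_1$.  If $b_m=R$, it is at
most $q^{(R-d+1)_+}P(n-R)$, which is the claimed value.  Otherwise
$2n/m\le2R-1$, so $mR-n\ge n/(2R-1)$.  At least $n/(2R^2)\ge3R$ parts are
then smaller than $R$.  Put $w=\min\{r,\delta-1\}$.  For $1\le b<R$,
\[
 \frac wR\le\frac{rb}R-(b-\delta+1)_+\le\frac{r(\delta-1)}R\le w.
\]
The left inequality bounds the term by $q^{rn/R-3w}$, and the right ones give
$\kappa(n)\ge rn/R-w$.  Since $\min\{d-\delta,r\}\le2w$, the term is at most
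the claimed value.

In (b), an extremal code contains exactly one end of every edge of the cube
$\F_2^R$, so it is a parity class.  Its distances are even, and therefore
$\rho_1=2^{-r}A_2(R,4)$.  Apply \eqref{eq:closed} with a constant $g_0$ such
that $\mu^R\eta^{g_0}\le\rho_1$.  For large $n$ we have $k_0\ge1$, so
$\Uc\le\rho_1P(n)$.
\end{proof}

\subsection{Distance between $2\delta$ and $3\delta$}

In this subsection $(q,r,\delta)$ is regular and $2\delta<d\le3\delta$, so
$\delta\le e<2\delta$.  Call a nonzero word of $L$ \emph{light} if its weight
is at most $e$, and \emph{heavy} otherwise.  We use the same terms for the
one-dimensional subspaces, or \emph{lines}, of $L$.  Let $v=(q-1)h$ be the
number of light words.  Then $h\ge1$ and $V_k=1+kv$.

We need Weil's bound in the following form \cite[Theorem~5.41]{ln}.  If
$\zeta$ is a multiplicative character of $\F_Q$ of order $H>1$, the elements
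$c_1,\ldots,c_\nu$ are distinct, and the integers $0\le a_i<H$ are not all
zero, then
\begin{equation}
 \Bigl|\sum_{z\in\F_Q}\zeta\Bigl(\prod_i(z+c_i)^{a_i}\Bigr)\Bigr|
 \le(\nu-1)\sqrt Q.
\label{eq:weil}
\end{equation}

\begin{lemma}[prescribed cyclotomic classes]
\label{lem:cyclotomy}
Fix $H\ge1$.  Let $Q$ be a sufficiently large power of $q$ with
$H(q-1)\mid Q-1$, and let $G$ be the subgroup of index $H$ in $\F_Q^\times$.
Assign a coset of $G$ to each line of $L$.  Then some $\F_q$-linear map
$f:L\to\F_Q$ sends the nonzero words of every line into the assigned coset.
\end{lemma}

\begin{proof}
Since $\F_q^\times\subseteq G$, it suffices to treat one generator $x_i$ of
each line, $1\le i\le\nu$.  Let $\beta:L\to\F_Q$ be a linear injection.  If
$H=1$, take $f=\beta$.  Otherwise consider the $\F_q$-linear maps
\[
 f_z(x)=z\beta(x)+\beta(x)^q\qquad(z\in\F_Q).
\]
We have $f_z(x_i)=\beta(x_i)(z+c_i)$ with $c_i=\beta(x_i)^{q-1}$.  The $c_i$
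are distinct because no two $x_i$ are proportional over $\F_q$.  We need
$z+c_i\in\omega_iG$ for all $i$, where the $\omega_i\in\F_Q^\times$ are
prescribed.  With $\zeta$ of order $H$, the number of such $z$ is
\[
 H^{-\nu}\sum_{z\notin\{-c_1,\ldots,-c_\nu\}}\ \prod_{i=1}^\nu
 \sum_{a=0}^{H-1}\zeta\bigl((z+c_i)/\omega_i\bigr)^a.
\]
Expanding the product and applying \eqref{eq:weil} shows that this is
$H^{-\nu}Q+O(\nu\sqrt Q)$, which is positive for large $Q$.
\end{proof}

\begin{lemma}[syndrome maps]
\label{lem:syndrome}
Fix positive integers $u,H$ such that either
\begin{enumerate}[label=(\alph*)]
\item $H>uh$, or
\item $d=2\delta+1$, $u=1$, and $H=h$.
\end{enumerate}
For $Q$ as in Lemma~\ref{lem:cyclotomy}, put
$m_Q=u(Q-1)/\bigl((q-1)H\bigr)$.  Then there is an $\F_q$-linear map
$\sigma:L^{m_Q}\to\F_Q$ whose fibres are $d$-separated.
\end{lemma}

\begin{proof}
Give distinct cosets of $G$ to the $uh$ pairs consisting of an index
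$j\in[u]$ and a light line.  In case (a), give one further coset to all
pairs with a heavy line.  In case (b), treat the heavy lines arbitrarily.
Lemma~\ref{lem:cyclotomy} supplies injective maps $f_1,\ldots,f_u$ realizing
these assignments.  Let $\Gamma$ be a set of coset representatives of
$\F_q^\times$ in $G$.  Index the $m_Q$ blocks by $[u]\times\Gamma$, and put
\[
 \sigma(x)=\sum_{j\in[u]}\sum_{\omega\in\Gamma}\omega f_j(x_{j,\omega}).
\]
A word of the kernel cannot have exactly one nonzero block.  If it has at
least three, its weight is at least $3\delta\ge d$.  If it has two, then
$\omega f_j(y)=\omega'f_{j'}(y')$ for some $(j,\omega)\ne(j',\omega')$, where
$y$ and $-y'$ are the two blocks.

If $y$ and $y'$ were both light, comparing cosets would give $j=j'$ and
$y'\in\F_q^\times y$.  Then $\omega/\omega'\in\F_q^\times$, so
$\omega=\omega'$, a contradiction.  In case (b) the weight is therefore at
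least $2\delta+1=d$.  In case (a), comparing cosets also excludes one light
and one heavy word, so the weight is at least $2e+2\ge d$.
\end{proof}

\begin{theorem}[asymptotically exact sizes]
\label{thm:sharp}
Let $(q,r,\delta)$ be regular and $2\delta<d\le3\delta$.  As $n\to\infty$
through all integers,
\[
 \Mx\sim\Uc\sim\frac{R\,P(n)}{v\,n}.
\]
\end{theorem}

\begin{proof}
Apply the rigid form of \eqref{eq:closed} with $g_0=O(\log n)$ chosen so that
$\mu^R\eta^{g_0}\le n^{-2}$.  Since $\bar\rho_{k_0}\le1/(1+k_0v)$ and
$k_0\sim n/R$, this gives the upper bound.

For the lower bound, take a composition attaining $P(n)$.  If $g$ of its
parts are smaller than $R$, then $\mu^{n-R}\le P(n)\le\eta^g\mu^n$, so $g$ is
bounded.  Thus there is a product $L_0\times L^\ell$ of length $n$ and size
$P(n)$ with $(r,\delta)$-locality, where $L_0$ is $\delta$-separated and of
bounded size, and $\ell=n/R-O(1)$.  We find a large $d$-separated subset of
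it by concatenating Lemma~\ref{lem:syndrome} with a Hamming code over a
suitable prime field, in the spirit of \cite{kp}.

Fix $u$, and choose $H\in\{uh+1,uh+2\}$ coprime to $q$.  The powers $Q$ of
$q$ with $H(q-1)\mid Q-1$ form a geometric progression.  Choose one with
$\log Q=(\log\ell)^{1/3}+O(1)$, and put
\[
 i=\left\lfloor\frac{\log(\ell/m_Q)}{\log Q}\right\rfloor,
 \qquad
 x=(\ell/m_Q)^{1/i}.
\]
Then $i\sim(\log Q)^2$ and $Q\le x\le Q^{1+1/i}$, so $x\sim Q$.  The prime
number theorem in the form
$\pi(x)=\operatorname{li}(x)+O(x\exp(-c\sqrt{\log x}))$, with $c>0$
\cite[Ch.~18]{davenport}, gives a prime $p$ with
$x\le p\le x(1+(\log x)^{-3})$ once $n$ is large.  Hence
\[
 p\ge Q,\qquad p^im_Q\ge\ell,\qquad p^{i+1}\sim Q\ell/m_Q.
\]

Distribute the $\ell$ copies of $L$ among $p^i$ groups of at most $m_Q$
copies each, and regard $L_0$ as one more group.  Color the words of $L_0$
injectively by elements of $\F_p$.  Color the words of every other group by
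$\sigma$, with unused arguments set to zero, followed by any injection of
the set $\F_Q$ into $\F_p$.  Every word of $L_0\times L^\ell$ now has a color
vector of length $p^i+1$.

The $p$-ary Hamming code with $i+1$ check symbols has length at least
$p^i+1$.  Shorten it to that length.  The result has distance at least three
and at most $p^{i+1}$ cosets.  Let $\C$ consist of the words whose color
vector lies in the most frequent coset.  Distinct words of $\C$ with the
same color vector differ within a fibre of $\sigma$, so their distance is at
least $d$.  Words with different color vectors differ in at least three
groups, so their distance is at least $3\delta\ge d$.  Finally,
\[
 |\C|\ge\frac{P(n)}{p^{i+1}}
 \sim\frac{P(n)\,m_Q}{Q\ell}
 \sim\frac{uh}H\cdot\frac{R\,P(n)}{v\,n}.
\]
Since $uh/H\to1$ as $u\to\infty$, the theorem follows.
\end{proof}

For $\delta=2$ we have $v=(q-1)\binom{r+1}2$ and
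$\kappa(n)=\lfloor rn/(r+1)\rfloor$, which gives the formula in the
introduction.  Linear codes do not suffice in Theorem~\ref{thm:sharp}.  In
the MDS case, choose $n$ so that $vn/R$ is about $1+\varepsilon$ times a
power of $q$, with $\varepsilon>0$ small and fixed.  The size of a linear
code is a power of $q$, so it falls short of $\Mx$ by a factor of at least
$q/(1+\varepsilon)-o(1)$.

As in \cite{ffcx}, we call a code \emph{perfect} if it meets the Hamming
bound $|L|^\ell/V_\ell$.

\begin{theorem}[perfect codes]
\label{thm:perfect}
Let $(q,r,\delta)$ be regular, and let $v$ be the number of words of weight
$\delta$ in $L$.  The equality
\[
 \Mx(q,\ell R,2\delta+1,r,\delta)=\frac{|L|^\ell}{1+\ell v}
\]
holds for infinitely many $\ell$ if and only if $\gcd(v,q)=1$.  It holds,
and a linear code attains it, whenever $1+\ell v$ is a sufficiently large
power of $q$.  In the MDS case the condition is
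$\gcd\bigl(\binom R\delta,q\bigr)=1$.
\end{theorem}

\begin{proof}
If equality holds, then $1+\ell v>1$ divides a power of $q$, which forces
$\gcd(v,q)=1$.  Conversely, if $\gcd(v,q)=1$, infinitely many powers $Q$ of
$q$ have the form $1+\ell v$.  For large such $Q$,
Lemma~\ref{lem:syndrome}(b) applies with $m_Q=\ell$.  The kernel of $\sigma$
is a linear LRC of distance at least $2\delta+1$ and size at least
$|L|^\ell/Q$.  Theorem~\ref{thm:hamming} gives the matching upper bound.
\end{proof}

\subsection{The eight open finite-length cases}

Table~\ref{tab:results} lists the rows of \cite[Table~V.1]{kx} in which the
LP bound exceeds the size $M_0$ of the construction given there.

\begin{table}[!t]
\caption{The eight cases left open in \cite{kx}.  Bold entries exceed $M_0$.
The last column is the maximum dimension of a linear code.}
\label{tab:results}
\centering
\small
\begin{tabular}{@{}ccccc@{}}
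\toprule
$(q,n,d,r,\delta)$ & $M_0$ & $\lfloor\Ub\rfloor$ & $\Mx$ & $k_{\max}$\\
\midrule
$(2,9,3,1,2)$  & $8$   & $12$  & $8$            & $3$\\
$(2,10,5,1,3)$ & $4$   & $6$   & $4$            & $2$\\
$(2,15,5,1,3)$ & $8$   & $19$  & $\mathbf{16}$  & $4$\\
$(2,14,4,2,2)$ & $64$  & $158$ & $\mathbf{128}$ & $7$\\
$(3,7,3,1,3)$  & $3$   & $11$  & $\mathbf{9}$   & $2$\\
$(2,15,3,7,3)$ & $256$ & $409$ & $\mathbf{320}$ & $8$\\
$(2,13,7,3,4)$ & $4$   & $7$   & $4$            & $2$\\
$(2,20,8,3,4)$ & $16$  & $30$  & $16$           & $4$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[exact maximum code sizes]
\label{thm:table}
The values of $\Mx$ are those in Table~\ref{tab:results}.  In the first six
rows they equal $\Uc$.
\end{theorem}

\begin{proof}
\emph{Rows 1--3.}  Here a term of $U_1$ equals $2^j$, where $j$ counts the
parts equal to $R$ among $b_1,\ldots,b_{m-1}$.  In row 3 clearly $j\le4$.  In
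rows 1 and 2, exceeding the stated value requires the composition
$(2,2,2,2,1)$ or $(3,3,3,1)$, respectively, and both violate
$b_m\ge2n/m-R$.  The three values are attained by a product of three
$[3,1,3]$ codes, a product of two $[5,1,5]$ codes, and the $[5,4,2]$ code
with every coordinate written three times.

\emph{Row 4.}  A term of $U_1$ equals $2^{15-m-b_m}$, where $m\ge5$.  The
condition on $b_m$ gives $b_m\ge3$ for $m=5$ and $b_m\ge2$ for $m=6$.  Hence
$m+b_m\ge8$ in all cases, and $U_1\le128$.  The code \eqref{eq:sum-code}
with $\mathcal D=\{0\}$ has $2^{\kappa(14)-2}=128$ words.

\emph{Rows 5 and 6.}  Here $d=\delta$, so $\Mx=\Uc=P(n)$.  In row 5,
$P(7)=9$, attained by padding a product of two repetition codes.  In row 6,
$a(b)a(b')\le a(b+b')$ lets us merge any two parts with sum at most nine.  Up
to order, this leaves the compositions $(9,6)$, $(8,7)$, and $(5,5,5)$.  By
\eqref{eq:values} their products are $320$, $320$, and $64$.

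\emph{Rows 7 and 8.}  We use the structure of the views.  Assume
$|\C|\ge2$, and translate so that $0\in\C$.  Group the coordinates that are
not identically zero into \emph{classes} of coordinates that agree on all of
$\C$.  A \emph{triangle} is a set of three classes, each of size at least
two, whose values sum to zero on $\C$.

Every class has size at least four or lies in a triangle.  To see this,
take a view of one of its coordinates.  If the projection has two words,
the support of the nonzero word lies in the class.  Suppose it has at least
three.  The three distances among any three binary words of length at most
six sum to at most twelve, so the view has length six and all distances are
four.  The zero sets of the nonzero words are then disjoint pairs.  The view
thus splits into three pairs, each nonzero word vanishes on exactly one of
them, and their classes form a triangle.

We repeatedly use $|\C|\le\bigl|\C|_E\bigr|\,A_2(n-|E|,d)$, together with the
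Plotkin bounds \cite[Ch.~2]{ms}
\[
 A_2(10,7)=A_2(11,8)\le2,\qquad A_2(12,7)=A_2(13,8)\le4.
\]
In row 7, a class of size at least three gives $|\C|\le2A_2(10,7)\le4$.
Otherwise all classes have size two, so some coordinate is identically zero
and $|\C|\le A_2(12,7)\le4$.

In row 8, suppose first that some class has size at least four.  Shortening
on four of its coordinates gives a code $\C'$ of length $16$ with the same
locality and distance constraints and $|\C'|\ge|\C|/2$.  If $|\C'|\ge2$, a
translate of $\C'$ has a class of size at least four or a triangle.  Hence
\[
 |\C'|\le\max\{2A_2(12,8),\,4A_2(10,8)\}\le8.
\]
We may now assume that every class lies in a triangle.  If two distinct
triangles share a class, they share only one.  They cover at least ten
coordinates carrying at most eight patterns, so $|\C|\le8A_2(10,8)\le16$.
Otherwise the triangles are disjoint.  Since $6\nmid20$, some triangle covers
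at least seven coordinates or some coordinate is identically zero.  In
either case there are seven coordinates carrying at most four patterns, so
$|\C|\le4A_2(13,8)\le16$.

For the constructions, let $E$ be the $[6,2,4]$ code obtained by doubling
the coordinates of the $[3,2,2]$ code.  The words of $E^2$, or of $E^3$,
whose blocks sum to zero form a $[12,2,8]$ code, or an $[18,4,8]$ code.  Both
have $(3,4)$-locality, and Lemma~\ref{lem:padding} extends them to lengths
$13$ and $20$.
\end{proof}

\begin{corollary}[exact maximum linear dimensions]
\label{cor:linear}
The maximum linear dimensions are those in Table~\ref{tab:results}.  In
particular, they are $7$, $4$, and $2$ for $(2,14,4,2,2)$, $(2,15,5,1,3)$,
and $(3,7,3,1,3)$, the three cases excluded from \cite[Corollary~V.2]{kx}.
\end{corollary}

\begin{proof}
Outside row 6, the attaining codes above are linear.  In row 6 we have
$320<2^9$, and padding a product of two $[7,4,3]$ codes gives dimension
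eight.
\end{proof}

Together with \cite[Theorem~V.1]{kx}, this determines the maximum size and
the maximum linear dimension for all fifteen parameter sets.

\section{Conclusion}
\label{sec:conclusion}

Ordering a cover by recovery views reduces an arbitrary LRC to a code in a
product of extremal local codes.  For fixed $q,r,\delta$ and fixed
$d>2\delta$, the resulting bound improves the three-block LP by an unbounded
factor.  It has the right order for $d\le3\delta$, and for regular
parameters with $2\delta<d\le3\delta$ it has the right leading constant.

We have not determined that constant for parameters that are not regular,
nor the order of $\Mx$ for $d>3\delta$.  By Theorem~\ref{thm:disjoint}, the
second problem contains, at almost all lengths, the classical problem of
estimating $A_4(\ell,j)$ for fixed $j$.  It would also be of interest to
know whether only finitely many lengths are exceptional in that theorem.

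\end{document}
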